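# TD Divergence: How Many States Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states must be updated to make temporal-difference (TD) learning diverge. For one feature and exact updates, Asadi et al. observed that if updating each state alone is convergent, then so is every mixture of states. We ask what replaces this observation with $n$ features and a frozen target. For exact updates, we prove that whenever some distribution causes divergence, a distribution on at most $2n$ states does too, and that $2n$ is optimal for every $n\ge3$. For $K$ gradient steps per target update, the corresponding number is $\Theta(n\min\{n,K\})$. The number of states needed to expose divergence is thus linear in $n$ for both ordinary TD and Fitted Value Iteration, but becomes quadratic between them.

## 1 Introduction

Temporal-difference (TD) learning [1] is the basic tool for value prediction in reinforcement learning. Its best-known defect is that it can diverge when function approximation is combined with off-policy updates. The standard demonstrations are tiny: that of Tsitsiklis and Van Roy [2] has two states, and that of Baird [3] has only a handful. Practical agents, however, draw on replay buffers with millions of entries. Can divergence always be reproduced on a few states, or can it be a collective effect that no small group displays?

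Our starting point is the work of Asadi et al. [4], who treat TD as the process $\theta^{t+1}\approx\arg\min_w H(\theta^t,w)$. The minimization is either exact or replaced by $K$ gradient steps, as with a target network [5]. They dissect the two-state example by putting all update probability on one state at a time. Along the way they remark that, had both states been convergent on their own, every distribution would have been convergent.

This remark reduces a statement about all off-policy distributions to a test on single states. It relies, however, on having one feature and exact minimization. We ask how many states must be tested together in general. Writing $h(n,K)$ for this number, with $n$ the number of features, we prove the following.

| Algorithm | $h(n,K)$ |
|---|---|
| Ordinary TD ($K=1$) | $\Theta(n)$ |
| Frozen target, $K\le n$ | $\Theta(nK)$ |
| Frozen target, $n\le K<\infty$ | $\Theta(n^2)$ |
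| Exact updates ($K=\infty$) | exactly $n$ for $n\le2$, exactly $2n$ for $n\ge3$ |

None of these numbers depends on the size of the state space. The lower bounds are attained by finite Markov reward processes with zero rewards. In particular, with a frozen target there are problems on which every distribution on fewer than $n^2/8$ states converges, and yet TD can diverge.

We first use a three-state example to see how a frozen target changes the effect of mixing. We then show that the original remark survives with two features, and finally turn to the general case.

## 2 Problem Setting

Consider a Markov reward process (MRP) with a finite set $\mathcal S$ of non-terminal states, transition probabilities $\mathcal P$, and discount $\gamma\in(0,1)$. Values are approximated by $\phi_s^\top\theta$, with $\phi_s\in\mathbb R^n$. The terminal state, if present, has feature zero and is not updated. Let

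$$\psi_s=\gamma\sum_{s'}\mathcal P(s'\mid s)\phi_{s'}.$$

For an update distribution $d$ on $\mathcal S$, the objective is

$$H(\theta,w)=\frac12\sum_s d(s)\big(R(s)+\psi_s^\top\theta-\phi_s^\top w\big)^2.$$

Following [4], we introduce the matrices

$$\mathbf M_w(d)=\sum_s d(s)\phi_s\phi_s^\top,\qquad \mathbf M_\theta(d)=\sum_s d(s)\phi_s\psi_s^\top .$$

We call $d$ *admissible* if $\mathbf M_w(d)$ is invertible. We study the two algorithms of [4].

**Algorithm 1** sets $\theta^{t+1}=\arg\min_wH(\theta^t,w)$. This is an affine iteration with linear part

$$T_\infty(d)=\mathbf M_w^{-1}\mathbf M_\theta .$$

**Algorithm 2** obtains $\theta^{t+1}$ by taking $K$ gradient steps on $H(\theta^t,\cdot)$, starting from $\theta^t$. Its linear part is

$$T_K(d)=(I-\alpha\mathbf M_w)^K+\alpha\,q(\alpha\mathbf M_w)\mathbf M_\theta,\qquad q(\lambda)=\sum_{k=0}^{K-1}(1-\lambda)^k. \tag{1}$$

We use one step-size $\alpha>0$ for all distributions and require $\alpha\max_s\|\phi_s\|^2\le1$. This gives $\alpha\mathbf M_w\preceq I$ for every $d$, so the inner gradient descent is always stable.

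An *instance* consists of an MRP, its features and, for Algorithm 2, such a step-size. With $\rho$ denoting the spectral radius, we say that $d$ *converges* if $\rho(T_K(d))<1$ and *diverges* if $\rho(T_K(d))>1$.

For $K\in\{1,2,\dots,\infty\}$, define $h(n,K)$ as the least integer $h\ge n$ with the following property:

> In every instance with $n$ features, if some admissible distribution diverges, then some admissible distribution supported on at most $h$ states diverges.

The main convergence condition of [4] does not settle this question. In our setting it reads $\|\mathbf M_\theta\|<\lambda_{\min}(\mathbf M_w)$. When $n\ge2$, the right-hand side tends to zero as $d$ approaches a point mass. The condition can therefore hold for all admissible $d$ only if $\mathbf M_\theta$ vanishes identically.

## 3 Revisiting the Case of One Feature

With one feature, $T_\infty(d)$ is the average of the numbers $\psi_s/\phi_s$ with weights proportional to $d(s)\phi_s^2$. Hence $h(1,\infty)=1$, which is the remark of [4]. Does the same hold for Algorithm 2?

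Take three states with features $\frac12$, $1$ and $-1$. The first two move to the third, and the third moves to the second. Let $\gamma=0.9$, $\alpha=1$ and $K=4$. Equation (1) gives:

| Distribution | $\mathbf M_w$ | $\mathbf M_\theta$ | $T_4$ |
|---|---|---|---|
| First state only | $1/4$ | $-0.45$ | $-0.914\ldots$ |
| Second or third state only | $1$ | $-0.9$ | $-0.9$ |
| First and second, equally | $5/8$ | $-0.675$ | $-1.038\ldots$ |

Every state converges on its own, but a mixture diverges. The first state has a harmful target, but its feature is small, so four steps do not carry the parameter far enough toward that target. The second state has a harmless target, but it speeds up the inner optimization.

The distribution thus plays two roles in Algorithm 2. It determines both the minimizer and the path taken toward it. As we will see, the second role is what raises the number of states from linear to quadratic.

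## 4 Exact Updates with Two Features

Call a set $S$ of $n$ states a *basis* if its features are linearly independent. Let $\Phi_S$ and $\Psi_S$ have rows $\phi_s^\top$ and $\psi_s^\top$ for $s\in S$. Every distribution with support $S$ gives the same matrix $T_S=\Phi_S^{-1}\Psi_S$. The averaging property from the previous section extends to characteristic polynomials. We defer all proofs to the appendix.

**Proposition 1.** For every admissible $d$, the characteristic polynomial of $T_\infty(d)$ is a convex combination of the characteristic polynomials of the matrices $T_S$.

**Corollary 2.** The supremum $\rho^\star$ of $\rho(T_\infty(d))$ over admissible $d$ is finite. If $n\le2$, then $\rho^\star=\max_S\rho(T_S)$.

So with two features it suffices to test pairs of states. The reason is that stable real monic quadratics form a convex set. Stable cubics do not, and we need a different argument from three features on.

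## 5 Divergence with Any Number of Features

We can now state our main result.

**Theorem 3.** For Algorithm 1,

$$h(n,\infty)=\begin{cases}n,&n\le2,\\ 2n,&n\ge3.\end{cases}$$

For Algorithm 2, and all positive integers $n$ and $K$,

$$\frac n8\min\{n,2K\}\ \le\ h(n,K)\ \le\ \min\Big\{(2K+1)n,\ \frac{n(n+5)}2+1\Big\}.$$

We treat the two algorithms in turn.

### 5.1 Exact Updates (Algorithm 1)

Distributions on $2n$ states in fact determine the worst rate, whether or not it exceeds one.

**Proposition 4.** The supremum of $\rho(T_\infty(d))$ over admissible distributions on at most $2n$ states equals $\rho^\star$.

Once an eigenvalue and its eigenvector are fixed, the eigenvector equation imposes $2n$ real linear constraints on $d$. It is tempting to apply Carathéodory's theorem directly, but the resulting distribution need not be admissible. We instead select states in layers, giving each layer much less weight than the one before. A layer that adds $k$ dimensions may need $2k+1$ states. We then use the maximality of $\rho^\star$ to reduce every layer to at most $2k$.

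The next result shows that no further state can be spared.

**Proposition 5.** For every $n\ge3$ and $\gamma\in(0,1)$, there is an instance of Algorithm 1 in which some admissible distribution diverges, while every admissible distribution on fewer than $2n$ states converges.

The construction assigns two states to each coordinate, and divergence requires all $n$ pairs to be mixed at once. Corollary 2 and these two propositions prove the first part of Theorem 3.

### 5.2 Gradient Updates (Algorithm 2)

To reproduce a divergent run of Algorithm 2, it suffices to reproduce its $K$ inner gradients. Alternatively, we can reproduce all of $\mathbf M_w$. This gives two upper bounds.

**Proposition 6.** We have $h(n,K)\le(2K+1)n$ and $h(n,K)\le n(n+5)/2+1$.

Since $O(n)$ states suffice at both $K=1$ and $K=\infty$, one might suspect that these bounds are wasteful. They are tight up to a constant factor.

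**Proposition 7.** Let $p\ge1$ be an integer with $2p<K$ and $2p<n-1$, and let

$$N=(n-1)+p(n-1-2p).$$

There is an instance of Algorithm 2 with $n$ features and $\gamma=0.99$ in which some admissible distribution diverges, while every admissible distribution on fewer than $N$ states converges.

The proof places one coordinate at the edge of the overshooting seen in Section 3. Whether it crosses the edge is decided by a quantity $x^\top g(M)x$, where $M$ is the second-moment matrix of the other features and

$$g(\lambda)=\frac{1-(1-\lambda)^K}{1+(1-\lambda)^K}. \tag{2}$$

We show that this quantity is locally strictly convex on a space of matrices of dimension $N$. This allows us to make the most harmful distribution spread over at least $N$ states.

To finish Theorem 3, take $p=\lfloor\min\{(K-1)/2,(n-1)/4\}\rfloor$, so that $p+1\ge\frac14\min\{n,2K\}$. If $p=0$, the lower bound follows from $h\ge n$. Otherwise,

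$$h(n,K)\ge N\ge\frac{(n-1)(p+2)}2\ge\frac{n(p+1)}2\ge\frac n8\min\{n,2K\}.$$

The drop from quadratic to linear at $K=\infty$ is consistent with $T_K(d)\to T_\infty(d)$. That limit is not uniform over instances, and our construction depends on $K$.

### 5.3 Other Targets

The proofs of the upper bounds treat the $\psi_s$ as arbitrary vectors. They therefore cover multi-step targets and action values of a fixed policy. They also cover a replay buffer, with $s$ indexing the stored transitions. For example, if some reweighting of a buffer makes Algorithm 1 diverge, then so does a weighting of at most $2n$ of its transitions.

## 6 Related Work

Our question comes from Section 4 of Asadi et al. [4], which contains the case $n=1$, $K=\infty$. Sufficient conditions for convergence that do not require on-policy data go back to Gordon's averagers [6], and were also studied by Schoknecht and Merke [7]. Kolter [8] identifies a convex set of well-behaved off-policy distributions, and Ghosh and Bellemare [9] study stable representations.

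The role of the target period is analyzed by Fellows et al. [10], Wu et al. [11] and, for Q-learning, Lee [12]. In particular, Wu et al. relate the convergence of TD, partial fitted iteration and exact fitted iteration for a given distribution. These works do not ask how large the support of a divergent distribution must be.

The closest mathematical work is in robust control. The edge theorem [13] reduces the stability of a polytope of polynomials to that of its edges, and its analogue for matrices is false [14]. Cobb and DeMarco [15] showed that, for $n\ge3$, a polytope of $n\times n$ matrices is Hurwitz stable if its faces of dimension $2n-4$ are, and that this dimension is minimal. Linear bounds are thus classical for families that are affine in their parameters, as $T_1(d)$ is. The device of fixing an eigenvector to obtain linear constraints belongs to that literature, and Proposition 6 is a direct application of it. Isolated instability inside a box of parameters is also known [16].

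Our families differ in two ways. The matrix $T_\infty(d)$ is rational in $d$ and $T_K(d)$ has degree $K$, so in general neither ranges over a polytope. Moreover, our lower bounds must be built from rank-one contributions of the states of an MRP. To our knowledge, Propositions 4, 5 and 7 are new.

Proposition 1 is a determinant version of Jacobi's representation of a least-squares solution as an average of interpolating solutions; see Ben-Tal and Teboulle [17]. The divided-difference expansion of matrix functions that we use is due to Daleckii and Krein; see [18].

## 7 Open Questions

1. For finite $K$ we have determined $h(n,K)$ only up to a constant factor. What is its exact value?
2. Our lower bounds are perturbative, and their divergent distributions have spectral radius only slightly above one. How does the answer change if we are promised a distribution with spectral radius at least $1+\epsilon$?
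3. We studied expected updates and kept the step-size fixed across distributions. What happens with sampled updates, or with a step-size tuned to each distribution?

## 8 Conclusion

Off-policy divergence of linear TD can always be reproduced on a set of states whose size is bounded in terms of the number of features. With exact updates, the sharp size is $2n$ for $n\ge3$. With a frozen target, it grows in proportion to the target period until it reaches order $n^2$. In this respect, algorithms with a finite target period can be more complicated than either of the two extremes that they connect.

## References

[1] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

[2] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[3] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

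[4] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, and R. Fakoor. TD convergence: An optimization perspective. *NeurIPS*, 2023.

[5] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[6] G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[7] R. Schoknecht and A. Merke. Convergent combinations of reinforcement learning with linear function approximation. *NeurIPS*, 2002.

[8] J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

[9] D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. *ICML*, 2020.

[10] M. Fellows, M. Smith, and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.

[11] Z. Wu, A. Greenwald, and R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.

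[12] D. Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.

[13] A. C. Bartlett, C. V. Hollot, and L. Huang. Root locations of an entire polytope of polynomials: It suffices to check the edges. *Mathematics of Control, Signals, and Systems*, 1988.

[14] B. R. Barmish, M. Fu, and S. Saleh. Stability of a polytope of matrices: Counterexamples. *IEEE Transactions on Automatic Control*, 1988.

[15] J. D. Cobb and C. L. DeMarco. The minimal dimension of stable faces required to guarantee stability of a matrix polytope. *IEEE Transactions on Automatic Control*, 1989.

[16] J. Ackermann, H. Z. Hu, and D. Kaesbauer. Robustness analysis: A case study. *IEEE Transactions on Automatic Control*, 1990.

[17] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 1990.

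[18] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## 9 Appendix

### Proof of Proposition 1

The Cauchy–Binet formula gives

$$\det(z\mathbf M_w-\mathbf M_\theta)=\sum_{|S|=n}\Big(\prod_{s\in S}d(s)\Big)\det(\Phi_S)\det(z\Phi_S-\Psi_S).$$

Only bases contribute, and for these $\det(z\Phi_S-\Psi_S)=\det(\Phi_S)\det(zI-T_S)$. Dividing by $\det\mathbf M_w$ expresses $\det(zI-T_\infty(d))$ as a nonnegative combination of the polynomials $\det(zI-T_S)$. All of these are monic, so the weights sum to one. ∎

### Proof of Corollary 2

By Proposition 1, the coefficients of the characteristic polynomials are bounded, and hence so are their roots. The case $n=1$ is immediate. For $n=2$ and $r>0$, a real polynomial $z^2+az+b$ has both roots in $|z|\le r$ exactly when $|b|\le r^2$ and $|a|r\le r^2+b$. These conditions are convex in $(a,b)$. ∎

### Proof of Proposition 4

*Step 1: layered weights.* A *layering* consists of an orthogonal decomposition $\mathbb R^n=U_1\oplus\dots\oplus U_m$, with projections $P_j$, and nonnegative weights $d^j$ with supports $S_j$. We require that

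- $\phi_s\in U_1\oplus\dots\oplus U_j$ for all $s\in S_j$;
- the vectors $P_j\phi_s$, $s\in S_j$, span $U_j$.

Define

$$A_j(z)=\sum_s d^j(s)P_j\phi_s(z\phi_s-\psi_s)^\top,\qquad A(z)=\sum_jA_j(z)=zA_w-A_\theta .$$

The matrix $A_w$ is block triangular with positive definite diagonal blocks, so it is invertible.

Let $d_\epsilon=\sum_j\epsilon^jd^j$ and $E_\epsilon=\sum_j\epsilon^{-j}P_j$. Since $P_j\phi_s=0$ for $s\in S_l$ with $l<j$, we have

$$E_\epsilon\mathbf M_w(d_\epsilon)\to A_w,\qquad E_\epsilon\mathbf M_\theta(d_\epsilon)\to A_\theta\qquad(\epsilon\downarrow0).$$

Normalizing $d_\epsilon$ does not affect $T_\infty$. The normalized weights are thus admissible for small $\epsilon$, and $T_\infty(d_\epsilon)\to A_w^{-1}A_\theta$. Consequently, every root of $\det A$ is a limit of eigenvalues arising from admissible distributions on at most $\sum_j|S_j|$ states. In particular, its modulus is at most $\rho^\star$.

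*Step 2: an extremal layering.* Choose admissible $d_i$ and unit vectors $u_i\in\mathbb C^n$ with $T_\infty(d_i)u_i=z_iu_i$ and $|z_i|\to\rho^\star$. Passing to a subsequence, assume $z_i\to z$ and $u_i\to u$. Put $\delta_s=(z\phi_s-\psi_s)^\top u$.

Suppose that $V=U_1\oplus\dots\oplus U_{j-1}\ne\mathbb R^n$ has been constructed, and let $P$ project onto $V^\perp$. The eigenvector equation gives

$$\sum_{s:\,\phi_s\notin V}d_i(s)\big[(z_i\phi_s-\psi_s)^\top u_i\big]P\phi_s=0.$$

By admissibility, the weights in this sum are not all zero. Normalizing them and passing to a limit shows that $0$ lies in the convex hull of the vectors $\delta_sP\phi_s$ with $\phi_s\notin V$.

Let $S_j$ be a minimal set of such states whose vectors contain $0$ in their convex hull. Let $d^j$ be the corresponding weights, and let $U_j\neq\{0\}$ be the span of $\{P\phi_s:s\in S_j\}$. Repeating this construction yields a layering with $A_j(z)u=0$ for every $j$.

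By minimality, the weights are positive and the vectors $\delta_sP_j\phi_s$, $s\in S_j$, are affinely independent over $\mathbb R$. They lie in the complexification of $U_j$, so $|S_j|\le2\dim U_j+1$. Call a layer *loose* if equality holds, and *tight* otherwise. In a loose layer, $0$ is an interior point of a full-dimensional simplex. Hence, for every $(z',u')$ close to $(z,u)$, that layer can be given new positive weights for which $A_j(z')u'=0$.

*Step 3: shrinking the loose layers.* Let $\widehat A(z)$ be the sum of the $A_j(z)$ over tight layers. Regard it as a map from $\mathbb C^n$ to the complexification of the sum of their spaces, which may be zero.

Suppose that $\widehat A(z)$ is onto, with right inverse $C$. Choose $z'$ close to $z$ with $|z'|>|z|$, and set

$$u'=u-C\big(\widehat A(z')C\big)^{-1}\widehat A(z')u.$$

Then $u'$ is close to $u$ and $\widehat A(z')u'=0$. After reweighting the loose layers, we obtain a layering with $A(z')u'=0$. This contradicts Step 1, because $|z'|>\rho^\star$.

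Therefore $\widehat A(z)$ is not onto, and $A(z)$ stays singular however the loose layers are weighted. In each loose layer, keep only $\dim U_j$ states whose projected features span $U_j$. The resulting layering has at most $2n$ states and still has the root $z$. Step 1 completes the proof. ∎

Both lower bounds use the following elementary fact.

**Proposition 8.** Let $F_\eta=F_0+\eta F_1+o(\eta)$ uniformly on a compact set, with all functions continuous. As $\eta\downarrow0$, every limit point of maximizers of $F_\eta$ maximizes $F_1$ over $\arg\max F_0$.

*Proof.* By uniform convergence, the limit points maximize $F_0$. Let $x_\eta$ maximize $F_\eta$ and let $x$ maximize $F_0$. From $F_\eta(x_\eta)\ge F_\eta(x)$ and $F_0(x_\eta)\le F_0(x)$, we obtain $F_1(x_\eta)\ge F_1(x)-o(1)$. ∎

### Proof of Proposition 5

*Step 1: three coordinates.* For $t\in\mathbb R^3$, let

$$B(t)=\begin{pmatrix}\frac12&0&1\\0&-\frac12&1\\-\frac58&-\frac58&0\end{pmatrix}+\operatorname{diag}(t)\begin{pmatrix}5&-1&4\\-1&5&-4\\5&-5&8\end{pmatrix}.$$

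We claim that, for small $\epsilon>0$, the function $r(c,t)=\rho(\operatorname{diag}(c)B(t))$ on $[0,1]^3\times[-\epsilon,\epsilon]^3$ has the unique maximizer $(\mathbf 1,0)$, with value one.

The eigenvalues of $B(0)$ are $\mathrm i,-\mathrm i,0$. For small $t$, denote those of $B(t)$ by $z,\bar z,z_3$. Their elementary symmetric functions, computed from principal minors, are

$$\begin{aligned}
\sigma_1&=5t_1+5t_2+8t_3,\\
\sigma_2&=1+24t_1t_2+20(t_1+t_2)t_3,\\
\sigma_3&=\tfrac52(t_1+t_2)+3t_3+O(\|t\|^2).
\end{aligned}$$

It follows that

$$\begin{aligned}
(1-|z|^2)\,|1-zz_3|^2&=1-\sigma_2+\sigma_1\sigma_3-\sigma_3^2\\
&=\tfrac14(t_1+t_2)^2+6(t_1-t_2)^2+15t_3^2+O(\|t\|^3).
\end{aligned}$$

Thus $r(\mathbf 1,t)<1$ for small $t\ne0$.

Next, $\operatorname{diag}(c)B(0)$ has characteristic polynomial

$$z\Big(z^2-\frac{c_1-c_2}2z+\Delta\Big),\qquad \Delta=\frac58(c_1+c_2)c_3-\frac14c_1c_2 .$$

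Since $\Delta$ is affine in each variable, its values at the corners show that $-\frac14\le\Delta<1$ for $c\ne\mathbf 1$. Also $|c_1-c_2|/2<1+\Delta$. Hence $r(c,0)<1$ for $c\ne\mathbf 1$.

Near $(\mathbf 1,0)$, the function $r^2$ is smooth, and its gradient in $c$ at that point is $\nabla\Delta=(\frac38,\frac38,\frac54)$. So $r$ is strictly increasing in each $c_i$ on a neighborhood of the point, which proves the claim there. Compactness gives the claim elsewhere once $\epsilon$ is small. Fix such an $\epsilon<\frac12$.

*Step 2: the remaining coordinates.* For $t\in\mathbb R^n$, define an $n\times n$ matrix $B_\eta(t)$ as follows. Its leading $3\times3$ block is $B(t_1,t_2,t_3)$. For $j\ge4$, row $j$ is $(e_1-e_2+t_je_j)^\top$ and entry $(3,j)$ is $\eta$. All other entries vanish. Let

$$r_\eta(c,t)=\rho(\operatorname{diag}(c)B_\eta(t))\quad\text{on}\quad\Omega=[0,1]^n\times[-\epsilon,\epsilon]^n .$$

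At $\eta=0$ the matrix is block triangular. The maximizers of $r_0$ therefore form the set $\Omega_0$ on which $c_i=1$ and $t_i=0$ for $i\le3$. On a small compact neighborhood of $\Omega_0$, and for small $\eta$, the eigenvalues near $\pm\mathrm i$ are simple and dominant. There $r_\eta$ is smooth in $(c,t,\eta)$, and for small $\eta$ the neighborhood contains all its maximizers.

On $\Omega_0$, eliminating the eigenvector gives

$$z^3+z=\eta\sum_{j\ge4}\frac{c_j}{z-c_jt_j}.$$

Differentiating at $z=\mathrm i$ and $\eta=0$ yields

$$\partial_\eta r_\eta\big|_{\eta=0}=\frac12\sum_{j\ge4}\frac{c_j}{1+c_j^2t_j^2}.$$

Its unique maximizer on $\Omega_0$ is $(\mathbf 1,0)$. Let $\Omega'\subset\Omega$ be the compact set on which some $|t_i|$ equals $\epsilon$. By Proposition 8, we can fix $\eta>0$ so that no maximizer of $r_\eta$ lies in $\Omega'$. Choose $\beta>0$ with

$$\beta\max_{\Omega'}r_\eta<1<\beta\max_\Omega r_\eta .$$

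*Step 3: the MRP.* For each $i$, create states $(i,+)$ and $(i,-)$ with feature $e_i$. Also create two auxiliary states with features $\pm be_i$, which terminate immediately. By moving to auxiliary states or terminating, a state can realize any vector $\psi$ with $\|\psi\|_1\le\gamma b$. Taking $b$ large, we let $\psi_{(i,\pm)}^\top$ be row $i$ of $\beta B_\eta(\pm\epsilon\mathbf 1)$.

The matrix $\mathbf M_w$ is diagonal, and row $i$ of $B_\eta(t)$ is an affine function of $t_i$ alone. Hence $T_\infty(d)=\beta\operatorname{diag}(c)B_\eta(t)$, where

$$c_i=\frac{d(i,+)+d(i,-)}{(\mathbf M_w)_{ii}},\qquad t_i=\epsilon\,\frac{d(i,+)-d(i,-)}{d(i,+)+d(i,-)},$$

and we take $t_i=\epsilon$ if $c_i=0$. Every matrix $\beta\operatorname{diag}(c)B_\eta(t)$ with $(c,t)\in\Omega$ arises from an admissible $d$, so some such $d$ diverges. If $d$ omits any of the $2n$ states $(i,\pm)$, then $(c,t)\in\Omega'$ and $d$ converges. ∎

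### Proof of Proposition 6

Let $T_K(d)u=zu$ with $u\neq0$ and $|z|>1$. Define $w^0=u$ and

$$w^{k+1}=w^k-\alpha\sum_sd(s)\phi_s(\phi_s^\top w^k-\psi_s^\top u),$$

so that $w^K=zu$. Attach to each state the vector

$$\big(\phi_s(\phi_s^\top w^k-\psi_s^\top u)\big)_{k=0}^{K-1}\in\mathbb C^{Kn}.$$

By Carathéodory's theorem, some distribution $d'$ on at most $2Kn+1$ states gives these vectors the same mean as $d$. It produces the same $w^k$, so $T_K(d')u=zu$. Since $z\ne1$, its support contains a nonzero feature. Adding at most $n-1$ states with small weights makes it admissible, and preserves $\rho(T_K)>1$ by continuity.

For the second bound, attach instead the pair $(\phi_s\phi_s^\top,\ \phi_s\psi_s^\top u)$, which lies in a real space of dimension $n(n+1)/2+2n$. Preserving its mean preserves $\mathbf M_w$ and $\mathbf M_\theta u$, and hence both admissibility and the eigenvalue. ∎

The proof of Proposition 7 needs three auxiliary results. We write $g[y_0,\dots,y_j]$ for the divided differences of the function $g$ in (2), allowing repeated arguments. On $[0,1)$,

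$$g'(\lambda)=\frac{2K(1-\lambda)^{K-1}}{(1+(1-\lambda)^K)^2}>0,\qquad g''(\lambda)=\frac{g'(\lambda)}{1-\lambda}\big(1-Kg(\lambda)\big). \tag{3}$$

**Proposition 9.** Let $2p<K$. If $y_0,\dots,y_{2p}$ are distinct, and these numbers and $\mu$ are sufficiently close to zero, then the matrix $(g[y_i,\mu,y_j])_{i,j}$ has at least $p+1$ positive eigenvalues.

*Proof.* Write $g(\lambda)=\sum_jg_j\lambda^j$. Taking divided differences along rows and columns shows that the matrix is congruent to the one with entries $g[y_0,\dots,y_i,\mu,y_0,\dots,y_j]$. As all arguments tend to zero, this tends to $(g_{i+j+2})_{i,j=0}^{2p}$. It suffices to prove the claim for this limit.

Partial fractions give

$$g(\lambda)=-1+\frac2K\sum_{\omega^K=-1}\frac{\omega}{\lambda-(1-\omega)}.$$

Put $b_\omega=1/(1-\omega)$. Then $\operatorname{Re}b_\omega=\frac12$ and $-\omega b_\omega^2=|b_\omega|^2$, so

$$g_{j+1}=\frac2K\sum_\omega|b_\omega|^2b_\omega^{\,j}\qquad(j\ge0).$$

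Consider the $(p+1)$-dimensional space of polynomials $\sum_iv_ib^i=V(b(1-b))$, where $V$ is real and has degree at most $p$. Since $b_\omega(1-b_\omega)=|b_\omega|^2$, taking real parts gives

$$\sum_{i,j}g_{i+j+2}v_iv_j=\frac1K\sum_\omega|b_\omega|^2\,V(|b_\omega|^2)^2 .$$

The numbers $|b_\omega|^2$ take $\lceil K/2\rceil\ge p+1$ distinct values. The sum is therefore positive unless $V=0$. ∎

**Proposition 10.** Let $2p<\min\{K,\nu\}$, $N=\nu+p(\nu-2p)$ and $\epsilon\in(0,1)$. There exist vectors $f_1,\dots,f_N$ of norm less than $\epsilon$ that span $\mathbb R^\nu$, a vector $x\in\mathbb R^\nu$, and numbers $\ell_s$, such that

$$J(\pi)=\sum_s\ell_s\pi_s-x^\top g\Big(\sum_s\pi_sf_sf_s^\top\Big)x$$

has a unique maximizer over probability vectors, and this maximizer has full support.

*Proof.* Choose distinct positive numbers $\lambda_1,\dots,\lambda_\nu$ with sum $\sigma<\epsilon^2/4$. Take $\sigma$ so small that Proposition 9 applies and $g''>0$ on $[0,\sigma]$. Let $\Lambda=\operatorname{diag}(\lambda_i)$.

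*Step 1: many directions of strict convexity.* Let $L_k$ be the quadratic form with matrix $(g[\lambda_i,\lambda_k,\lambda_j])_{i,j}$. For $k>2p$, its restriction to $\operatorname{span}(e_1,\dots,e_{2p},e_k)$ has at least $p+1$ positive eigenvalues, and $L_k(e_k)=g''(\lambda_k)/2>0$. By Sylvester's law of inertia, $e_k$ lies in a $(p+1)$-dimensional subspace of that span on which $L_k$ is positive definite. Write this subspace as $\mathbb Re_k\oplus F_k$, where $F_k\subset\operatorname{span}(e_1,\dots,e_{2p})$ has dimension $p$.

Set $x_i=1$ for $i\le2p$ and $x_i=\delta>0$ otherwise. Let $G(M)=x^\top g(M)x$. Expanding the resolvents in the partial fraction formula for $g$, we find that the second-order term of $G(\Lambda+E)$, for symmetric $E$, is

$$Q(E)=\sum_kL_k\big((x_iE_{ik})_i\big).$$

Let $\mathcal L_0$ be the $N$-dimensional space of matrices

$$E=\operatorname{diag}(y)+\sum_{k>2p}(e_kv_k^\top+v_ke_k^\top),\qquad y\in\mathbb R^\nu,\ v_k\in F_k,$$

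and use $\tilde y_k=x_ky_k$ and $v_k$ as coordinates on it. Then

$$Q(E)=\sum_{k>2p}L_k(\tilde y_ke_k+v_k)+\sum_{k\le2p}L_k\Big(\tilde y_ke_k+\delta\sum_{j>2p}(v_j)_ke_j\Big).$$

At $\delta=0$, this expression is positive definite in $(\tilde y,v)$. Fix $\delta>0$ so small that it remains so. The Hessian of $G$ at $\Lambda$ is now positive definite on $\mathcal L_0$.

*Step 2: the vectors.* Choose a basis $v_{k,1},\dots,v_{k,p}$ of each $F_k$. For small $\tau>0$, take as the $f_s$ the vectors

$$\sqrt\sigma\,e_i\quad(i\le\nu),\qquad \sqrt\sigma\,(e_k+\tau v_{k,l})\quad(k>2p,\ l\le p).$$

Their outer products span the same space $\mathcal L_\tau$ as the matrices

$$e_ie_i^\top,\qquad e_kv_{k,l}^\top+v_{k,l}e_k^\top+\tau v_{k,l}v_{k,l}^\top.$$

As $\tau\to0$, these converge to a basis of $\mathcal L_0$. Two facts follow for small $\tau>0$. First, the map $M_\tau(\pi)=\sum_s\pi_sf_sf_s^\top$ is injective. Second, the Hessian of $G$ is positive definite on $\mathcal L_\tau$ throughout a ball around $\Lambda$ whose radius $r$ does not depend on $\tau$.

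*Step 3: the maximizer.* Let $\pi^\star$ split the mass $\lambda_i/\sigma$ equally among the vectors that tend to $\sqrt\sigma e_i$. It has full support, and $M_0(\pi^\star)=\Lambda$. Let $\ell_s$ be the derivative of $G$ at $M_\tau(\pi^\star)$ in the direction $f_sf_s^\top$. Then $J(\pi^\star)-J(\pi)$ is the gap, evaluated at $M_\tau(\pi)$, between $G$ and its tangent at $M_\tau(\pi^\star)$.

If $\|M_0(\pi)-\Lambda\|<r/2$, both matrices lie in the ball for small $\tau$. By Step 2, the gap is then positive unless $\pi=\pi^\star$.

The remaining $\pi$ form a compact set. On it the gap is positive at $\tau=0$, since $G(\operatorname{diag}(m))=\sum_ix_i^2g(m_i)$ is strictly convex on $[0,\sigma]^\nu$. By uniform continuity, it stays positive for small $\tau$. ∎

We next turn this maximization problem into a question of divergence. From now on, $K\ge3$, $a=0.9$, $\gamma=0.99$ and $\alpha=1$. Equations (2) and (3) give

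$$g(\lambda)\ge0.98,\qquad g'(\lambda)\le0.22\qquad\text{for }\lambda\in[a^2,1]. \tag{4}$$

Write $\mathbb R^n=\mathbb Re_0\oplus\mathbb R^{n-1}$. Given $X,Y\in\mathbb R^n$ and $\beta\in[0.9,1.05]$, consider an MRP with several *ordinary* states and one further state $o$. State $o$ has feature $-\gamma Y$ and terminates. An ordinary state $s$ moves to $o$ with probability $\beta\phi_s^\top X/\gamma^2$, and otherwise terminates. With $M_1=\sum_{s\ne o}d(s)\phi_s\phi_s^\top$ and $c=\gamma^2d(o)$, we have

$$M:=\mathbf M_w=M_1+cYY^\top,\qquad \mathbf M_\theta=-\beta M_1XY^\top .$$

Define

$$\Theta(d)=Y^\top\chi(M)M_1X,\qquad \chi(\lambda)=\frac{g(\lambda)}\lambda=\frac{q(\lambda)}{1+(1-\lambda)^K}.$$

This function is continuous on the whole simplex and does not depend on $\beta$.

**Proposition 11.** There is $\epsilon_0>0$, depending only on $n$ and $K$, with the following property. Suppose that $X$ and $Y$ are within $\epsilon_0$ of $e_0$, and all ordinary features are within $\epsilon_0$ of $ae_0$. Then the construction is a valid instance, and:

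1. an admissible $d$ converges if $\beta\Theta(d)<1$ and diverges if $\beta\Theta(d)>1$;
2. every maximizer of $\Theta$ satisfies $d(o)=0$.

*Proof.* For small $\epsilon_0$, the transition probabilities lie in $(0,1)$ and the features have norm below one. All error terms below refer to $\epsilon_0\to0$ and are uniform in $d$ and $\beta$.

Put $Z=(I-M)^K$, so that $T_K=Z-\beta q(M)M_1XY^\top$. At $\epsilon_0=0$, this matrix is $\operatorname{diag}(z_0,I)$, with $z_0$ bounded and at most $(1-a^2)^K$. For small $\epsilon_0$, it therefore has one real eigenvalue $z_0<\frac12$, and its other eigenvalues are $1+o(1)$.

Suppose that $d$ is admissible and one of these other eigenvalues $z$ has $|z|\ge1$. The spectrum of $Z$ lies in $[0,1)$. Hence $W=(zI-Z)^{-1}(I-Z)$ exists, commutes with $M$, and has norm at most one. Using $q(M)=(I-Z)M^{-1}$, the determinant formula for a rank-one update gives

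$$0=1+\beta Y^\top WX-\beta(Y^\top X)\,c\,Y^\top WM^{-1}Y. \tag{5}$$

Since $M\succeq cYY^\top$, we have $|cY^\top WM^{-1}Y|\le cY^\top M^{-1}Y\le1$. Moreover, $X$ and $Y$ are within $o(1)$ of a top unit eigenvector of $M$, whose eigenvalue is at least $a^2-o(1)$. Together with $z=1+o(1)$, this gives $Y^\top WX=1+o(1)$ and $Y^\top X=1+o(1)$. The right-hand side of (5) thus has real part at least $1-o(1)$, a contradiction.

So only $z_0$ can leave the open unit disc. The identity

$$\det(I+T_K)=\det(I+Z)\,\big(1-\beta\Theta(d)\big)$$

shows that $1+z_0$ has the sign of $1-\beta\Theta(d)$. This proves the first claim.

For the second claim, vary $t=d(o)$ while keeping the proportions among ordinary states fixed. Then $M_1=(1-t)M'$ with $M'=a^2e_0e_0^\top+o(1)$, and $\Theta$ is smooth in $(t,M',X,Y)$. At $\epsilon_0=0$,

$$\Theta=a^2(1-t)\,\chi\big(a^2(1-t)+\gamma^2t\big).$$

By (4), $\chi>0$ and $\chi'<0$ on $[a^2,1]$. Hence $\partial_t\Theta<0$ for all $t\in[0,1]$, and this persists for small $\epsilon_0$. ∎

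### Proof of Proposition 7

Apply Proposition 10 with $\nu=n-1$ and $\epsilon=\epsilon_0/2$. Regard $x$ and the $f_s$ as vectors orthogonal to $e_0$. For small $\eta>0$, take $2N$ ordinary states $(s,\pm)$, and set

$$\phi_{(s,\pm)}=\Big(a+\frac{\eta\,\ell_s}{2ag'(a^2)}\Big)e_0\pm f_s,\qquad X=e_0+\sqrt\eta\,x,\qquad Y=e_0-\sqrt\eta\,x.$$

Proposition 11 applies, so all maximizers of $\Theta$ have $d(o)=0$. On this face of the simplex, the symmetry of $g(M)$ gives

$$\Theta=e_0^\top g(M)e_0-\eta\,x^\top g(M)x=\Theta_0+\eta\Theta_1+O(\eta^2)$$

uniformly in $d$. Here $\Theta_0=e_0^\top g(M^0)e_0$, and $M^0$ is the value of $M$ at $\eta=0$.

We first maximize $\Theta_0$. By (3), $g$ is convex until it reaches $1/K$ and strictly concave afterwards. By (4), $a^2$ lies in the concave part, and the tangent at $a^2$ exceeds $g$ at zero. Therefore

$$g(\lambda)<g(a^2)+g'(a^2)(\lambda-a^2)\qquad\text{for }\lambda\in[0,1]\setminus\{a^2\}.$$

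Since $e_0^\top M^0e_0=a^2$, expanding $e_0$ in eigenvectors of $M^0$ shows that $\Theta_0\le g(a^2)$. Equality holds exactly when $M^0e_0=a^2e_0$, that is, when

$$M^0=a^2e_0e_0^\top+\sum_s\pi_sf_sf_s^\top,\qquad \pi_s=d(s,+)+d(s,-).$$

Every probability vector $\pi$ occurs in this way, by splitting each $\pi_s$ equally.

At such a maximizer, $e_0$ is an eigenvector of $M^0$, so

$$\partial_\eta\big(e_0^\top g(M)e_0\big)\big|_{\eta=0}=g'(a^2)\,\partial_\eta\big(e_0^\top Me_0\big)\big|_{\eta=0}=\sum_s\ell_s\pi_s .$$

Thus $\Theta_1=J(\pi)$ on $\arg\max\Theta_0$. By Propositions 8 and 10, for small $\eta$ every maximizer of $\Theta$ has $\pi_s>0$ for all $s$.

Let $\mathcal D$ be the compact set of distributions with some $\pi_s=0$. We have shown that $\max_{\mathcal D}\Theta<\max\Theta$. Since $\max\Theta\to g(a^2)\in[0.98,1]$ as $\eta\to0$, we can fix a small $\eta$ and then choose $\beta\in[0.9,1.05]$ with

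$$\beta\max_{\mathcal D}\Theta<1<\beta\max\Theta .$$

The features span $\mathbb R^n$, so admissible distributions are dense in the simplex. By Proposition 11, one of them diverges. Every admissible distribution on fewer than $N$ states belongs to $\mathcal D$, and therefore converges. ∎
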